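# Resemblance Condensation: A Sharp Threshold for Chained Analogies in Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Layer-wise training of a deep linear network aligns the features of entities that share an attribute. Sharing an attribute is not transitive, and we ask when training nevertheless aligns entities that share nothing. We solve the training dynamics on an arbitrary graph of premises and prove three results for regular graphs. First, there is an explicit critical training margin below which resemblance is local, whatever the depth and the training schedule. Second, above this margin, training in small increments sends every further gain into one shared component, and analogies survive arbitrarily long chains. The critical margin is finite exactly when random walk on the premise graph is transient. On expanders, and on grids of dimension at least five, feature similarity jumps there. Third, we determine the depth needed to align all $n$ entities at bounded margin. It is $\log_2\log n+\mathcal O(1)$ on expanders and $(1+o(1))\log n/\log\Gamma_D$ on grids of dimension $D\ge3$, where $\Gamma_D>1$ solves $\Gamma^{2/D}+\Gamma^{-1}=2$.

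## 1. Introduction

Xu, Yan and Zhang (2026) explain analogical reasoning by *feature resemblance*: entities with a common attribute receive similar features, and other attributes then pass between them. For identity-initialized deep linear networks trained one layer at a time, they show that same-label similarity is approximately nondecreasing in depth and reaches $\Omega(1)$.

Their data consist of small, disconnected groups. Real attributes overlap. A fox shares fur with a seal, a seal shares flippers with a penguin, and a penguin shares feathers with a finch. Each link supports an analogy, but the fox and the finch share none of these attributes.

**Definition 1 (Chained analogical argument).** A chained argument of length $j$ has three parts.

- (Similarity Premises) Entities $a_{i-1}$ and $a_i$ share an attribute, for $i=1,\dots,j$.
- (Attribution Premise) $a_j$ has attribute $b$.
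- (Conclusion) $a_0$ has attribute $b$.

The ordinary analogical argument has $j=1$. Longer chains raise the following question:

<p align="center"><i>When does training make resemblance transitive?</i></p>

In the deep linear model, the answer is a phase transition.

> **Resemblance Condensation.** Features that are correlated only locally can supply a limited training margin $\Lambda_*$, set by how often a random walk on the premises returns to its start. When each layer is trained a little, all margin beyond $\Lambda_*$ comes from a component shared by arbitrarily distant entities.

We establish this in three steps.

- **Tangent law.** The features at every layer are given by one scalar recursion, whose deep limit is the tangent function (Section 4).
- **Sharp threshold.** Below $\Lambda_*$, no schedule creates long-range resemblance. At a margin $\Lambda>\Lambda_*$, fine schedules give arbitrarily long chains the margin $\Lambda-\Lambda_*$ (Section 5).
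- **Optimal depth.** We prove matching upper and lower bounds on the number of layers needed to align all entities (Section 6).

### 1.1. Related work

**Analogical and out-of-context reasoning.** The closest result is Theorem 6 of Xu et al. (2026). We keep its network, initialization, loss and training rule, and allow an entity to have several labels. Huang et al. (2025) and Lin et al. (2025) explain transfer across one link by a nuclear-norm bias in shallow models. Our results concern chains of unbounded length.

**Features across depth.** He and Su (2023) observe that within-class variability decays geometrically over layers. Wang et al. (2025) and Gawade et al. (2026) derive such laws for deep linear networks. Those laws concern disjoint classes. Shin (2022) analyzes the convergence of layer-wise training.

Deep linear networks are known to amplify their leading singular modes (Saxe et al., 2014; Arora et al., 2019), and language-model embeddings often occupy a narrow cone (Gao et al., 2019). The dominance of a leading mode is therefore familiar. To our knowledge, the threshold valid for all schedules, its link to transience, and the optimal depths are new.

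**Ideas from other fields.** Multiplying by a near-identity gradient step is the relative gradient of Cardoso and Laheld (1996). The criterion "condensation if and only if transience" is classical for the ideal Bose gas and the spherical model (Berlin and Kac, 1952; Cassi and Fabbian, 1999), and we borrow their separation of the top mode from the bulk. The equation for $\Gamma_D$ is the critical condition for harmonic moments of a Galton–Watson process (Ney and Vidyashankar, 2003). Our proofs do not rely on these results.

**Notation.** $\|\cdot\|$ is the operator norm and $\mathbf 1$ is the all-ones vector. For an odd polynomial $f(s)=\sum_{j\ge1}\alpha_js^{2j-1}$, we write $f(\mathbf S)=\sum_j\alpha_j\mathbf S(\mathbf S^\top\mathbf S)^{j-1}$. Positive constants $C,c_1$ may change between lines and never depend on $n$.

## 2. Chained Analogies: Data Structure and Evaluation

**Training dataset (premises).** A *premise graph* is a bipartite graph on $n$ entities and $m$ attributes, with one edge $(a,b)\in E$ for each premise "$a$ has $b$". Let $\mathbf B\in\{0,1\}^{m\times n}$ be its incidence matrix, and put

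$$\mathbf S=\mathbf B/\|\mathbf B\|,\qquad \mathbf Q=\mathbf S^\top\mathbf S.$$

The graph is *$(r,k)$-regular* if each entity has $r$ attributes and each attribute belongs to $k$ entities. Then $\|\mathbf B\|=\sqrt{rk}$, and $\mathbf Q$ is the transition matrix of the *similarity walk*: choose a random attribute of the current entity, then a random entity that has it. Distances between entities are counted in steps of this walk. The graph is *edge-transitive* if its side-preserving automorphisms act transitively on $E$.

**Example.** In the *$D$-dimensional grid*, the entities are the $n=R^D$ sites of the torus $(\mathbb Z/R\mathbb Z)^D$, and each adjacent pair shares one attribute. This graph is $(2D,2)$-regular and edge-transitive. Its similarity walk is the lazy simple random walk.

**Evaluation (conclusions).** Let $F_{ba}$ be the logit of attribute $b$ on entity $a$, measured relative to an unconnected label. Let $\mathbf K$ be the Gram matrix of the entity features. We use three quantities.

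- The *feature similarity* is $\mathrm{Sim}(a,a')=K_{aa'}/\sqrt{K_{aa}K_{a'a'}}$.
- The *neighbor similarity* is $\rho=\mathbb E K_{aa'}/\mathbb E K_{aa}$, where $a\ne a'$ are random holders of a random attribute. On edge-transitive graphs, it is the mean of $\mathrm{Sim}(a,a')$ over such pairs.
- The *chain margin* is $\Lambda_j=\mathbb E F_{ba_0}$, where $a_0,\dots,a_j$ is a similarity walk from a uniform start and $b$ is a random attribute of $a_j$.

We call $\Lambda_0$, the mean logit of a premise, the *training margin*.

## 3. Setup

### 3.1. Network and training algorithm

The network is $\mathbf x\mapsto\mathbf W_L\cdots\mathbf W_1\mathbf x$, with every $\mathbf W_l\in\mathbb R^{d\times d}$ initialized at $\mathbf I$. For $l=1,\dots,L$ in turn, layer $l$ takes $T_l$ gradient steps of size $\eta_l$ while the others are fixed. The feature of entity $a$ at layer $l$ is $\mathbf W_l\cdots\mathbf W_1\mathbf x_a$.

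### 3.2. Loss functions

We average cross-entropy over the premises in one of two ways.

**Full softmax.** The embeddings $\mathbf x_a$ form a uniformly random orthonormal system. The attributes are the first $m$ output coordinates, and the softmax runs over all $d$ coordinates. This is the setting of Section 7 of Xu et al. (2026).

**Candidate softmax.** There are $N\ge2$ disjoint copies of the graph, like the $N$ tuples in their analogy task. The embeddings are orthonormal and orthogonal to the label coordinates. For the premise $(a,b)$ in any copy, the softmax runs over the $N$ copies of $b$. This setting lets us follow training to arbitrarily small loss.

### 3.3. Conditions

Sections 5 and 6 concern growing graphs.

**Condition 1.** The premise graphs are connected and $(r,k)$-regular, with $r,k\ge2$ fixed and $n\to\infty$. The return probabilities $p_j=\lim_n n^{-1}\operatorname{tr}\mathbf Q^j$ exist for all $j$.

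The limits always exist along a subsequence. We call the family *transient* if $\sum_jp_j<\infty$. It is a family of *expanders* if the second singular value of $\mathbf S$ is at most some fixed $s_0<1$; then $p_j\le s_0^{2j}$. For grids, the local central limit theorem gives $p_j\asymp j^{-D/2}$ (Lawler and Limic, 2010).

## 4. Layer-Wise Training Follows a Tangent Law

A *schedule* is a list of positive *budgets* $\theta_1,\dots,\theta_L$. It defines odd polynomials with nonnegative coefficients by

$$f_0=0,\qquad f_l(s)=f_{l-1}(s)+\theta_l\,s\,\bigl(1+f_{l-1}(s)^2\bigr).\tag{1}$$

Write $f=f_L$, $M=f(1)$, $\Theta=\sum_l\theta_l$ and $\theta_{\max}=\max_l\theta_l$. Define

$$\mathbf F=f(\mathbf S),\qquad \mathbf K=\mathbf I+c\,\mathbf F^\top\mathbf F,\tag{2}$$

where $c=1$ for the full softmax and $c=1-1/N$ for the candidate softmax.

**Theorem 1 (Features under layer-wise training).**

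- *Full softmax.* Take any premise graph, let $\theta_l=\eta_lT_l\|\mathbf B\|/|E|$, and let $F_{\max}$ be the largest entry of $\mathbf F$. For $\varepsilon,\delta\in(0,1)$, suppose that
$$d\ge 3500\,nm\,e^{F_{\max}}(1+M)^{16}/(\delta\varepsilon^2).$$
With probability at least $1-\delta$, the attribute logits and the feature Gram matrix are within $\varepsilon$ of $\mathbf F$ and $\mathbf K$ in operator norm. As $d\to\infty$, the training loss is $\log d-\Lambda_0+o(1)$ in probability.

- *Candidate softmax.* Take any edge-transitive graph. Then (2) holds exactly within each copy, for budgets $0<\theta_l\le\eta_lT_l\|\mathbf B\|/(N|E|)$. The training loss is $\log(1+(N-1)e^{-\Lambda_0})$.

In both settings, every schedule is realized by some choice of step sizes.

We therefore state all later results for the matrices (2). For the full softmax, they hold for the trained network up to $o(1)$ errors on taking $\varepsilon=n^{-2}$. On edge-transitive graphs at bounded margin, a width polynomial in $n$ suffices, whatever the depth (Lemma 1).

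**Proposition 1 (Tangent law).** Let $\varphi=\arctan M$. Every schedule satisfies:

1. $f(s)\le\tan(\Theta s)$ for $0\le s<\pi/(2\Theta)$.
2. $\arctan(f(s))/s$ is nonincreasing on $(0,\infty)$. In particular, $f(s)\ge\tan(\varphi s)$ on $[0,1]$, and $f(s)\le\tan(\varphi s)$ for $1\le s<\pi/(2\varphi)$.

Moreover, $\Theta-\varphi\to0$ along any sequence of schedules with $\theta_{\max}\log\log(3+M)\to0$.

Thus a total budget $\Theta<\pi/2$, spread thinly over many layers, gives $\mathbf F\to\tan(\Theta\mathbf S)$. Part 2 shows that this limit is extremal: for a given top mode $M$, no schedule makes the other modes smaller.

**Remark 1 (Disjoint classes).** Suppose each entity has one label and each class has size $k$. Under the full softmax, (2) gives same-label similarity $f_l(1)^2/(k+f_l(1)^2)$ at layer $l$. This increases strictly with $l$, and its deep limit is $\tan^2\Theta/(k+\tan^2\Theta)$. It is the exact curve behind the $\Omega(1)$ bound of Xu et al. (2026).

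## 5. A Sharp Threshold for Long-Range Resemblance

### 5.1. The critical margin

Let $\mu_n$ be the empirical distribution of the square roots of the eigenvalues of $\mathbf Q$. Under Condition 1, it converges weakly to a measure $\mu$ on $[0,1]$ with $\int s^{2j}d\mu=p_j$. For $0\le\phi<\pi/2$, define the strictly increasing function

$$\Phi(\phi)=\sqrt{k/r}\int s\tan(\phi s)\,d\mu(s).$$

The *critical margin* is its limit at $\pi/2$. By the Taylor series of the tangent,

$$\Lambda_*=\frac4\pi\sqrt{\frac kr}\;\sum_{j\ge1}(1-4^{-j})\,\zeta(2j)\,p_j,\tag{3}$$

where $\zeta$ is the Riemann zeta function. The weights $(1-4^{-j})\zeta(2j)$ lie in $(1,\pi^2/8]$. Hence **$\Lambda_*$ is finite if and only if the family is transient.**

### 5.2. Main results

**Theorem 2 (Resemblance is local below the threshold).** Assume Condition 1 and fix $\Lambda<\Lambda_*$. There are $C<\infty$ and $\tau<1$ such that, for all large $n$, every schedule of any depth with $\Lambda_0\le\Lambda$ satisfies

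$$\sum_{a':\,\mathrm{dist}(a,a')\ge j}\mathrm{Sim}(a,a')\le C\tau^j\qquad\text{for all }a\text{ and all }j\ge0.$$

Each entity then resembles only boundedly many others. On a recurrent family, such as a cycle or a planar grid, this holds at every bounded margin.

**Theorem 3 (Resemblance condenses above the threshold).** Assume Condition 1. Consider schedules with $\theta_{\max}\log\log n\to0$ and $\Lambda_0\to\Lambda\in(0,\infty)$. Then

$$\lim_{j\to\infty}\,\lim_{n\to\infty}\Lambda_j=\max\{\Lambda-\Lambda_*,\,0\}.\tag{4}$$

If $\Lambda>\Lambda_*$, then also:

- The total budget satisfies $\Theta\to\pi/2$.
- Neighbors align completely, i.e., $\rho\to1$.
- On expanders, all entities align, i.e., $\min_{a,a'}\mathrm{Sim}(a,a')=1-\mathcal O(1/n)$.

The hypothesis on $\theta_{\max}$ is mild. The budgets of Xu et al. (2026) are of order $1/L$, so it only asks that $L\gg\log\log n$. By (4), each unit of training margin gained beyond $\Lambda_*$ is also gained in full by arbitrarily long chained arguments.

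The approach to the threshold depends on a second property of the walk.

**Proposition 2 (Feature similarity can jump).** In the setting of Theorem 3, let $\Lambda<\Lambda_*$ and $\phi=\Phi^{-1}(\Lambda)$. Then $\Theta\to\phi$ and $\rho\to\rho(\Lambda)$, where

$$1-\rho(\Lambda)=\frac{k}{k-1}\cdot\frac{\int(1-s^2)\,(1+c\tan^2(\phi s))\,d\mu}{\int(1+c\tan^2(\phi s))\,d\mu}.$$

Moreover, $\lim_{\Lambda\uparrow\Lambda_*}\rho(\Lambda)<1$ if and only if $\sum_jj\,p_j<\infty$.

There are therefore three regimes.

| Premise graph | Critical margin | Neighbor similarity |
|---|---|---|
| Grids, $D=1,2$ | infinite | below 1 at every finite margin |
| Grids, $D=3,4$ | finite | reaches 1 continuously at $\Lambda_*$ |
| Grids with $D\ge5$, and expanders | finite | jumps to 1 at $\Lambda_*$ |

In the last regime, resemblance is not gradual in depth. With equal budgets, the jump takes place within a vanishing fraction of the layers, because all margins above $\Lambda_*$ have $\Theta=\pi/2+o(1)$.

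## 6. The Depth Needed to Align All Entities

Fix $\varepsilon\in(0,1)$. Let $L^*(\Lambda)$ be the least depth of a schedule with $\Lambda_0\le\Lambda$ and $\mathrm{Sim}(a,a')\ge\varepsilon$ for all pairs. If $\Lambda<\Lambda_*$, Theorem 2 shows that no such schedule exists for large $n$.

**Theorem 4 (Optimal depth).** Assume Condition 1 and fix $\Lambda>\Lambda_*$.

- On expanders,
$$L^*(\Lambda)=\log_2\log n+\mathcal O(1).$$
- On grids of dimension $D\ge3$,
$$L^*(\Lambda)=(1+o(1))\,\frac{\log n}{\log\Gamma_D},$$
where $\Gamma_D$ is the unique root in $(1,\infty)$ of $\Gamma^{2/D}+\Gamma^{-1}=2$.

The leading terms depend on neither $\Lambda$ nor $\varepsilon$. For example, $\Gamma_4=(3+\sqrt5)/2$ is the square of the golden ratio.

**Remark 2 (Origin of $\Gamma_D$).** A layer that multiplies $M$ by $\Gamma$ multiplies the mean length of the walks encoded in $f$ by at most about $2-1/\Gamma$. A walk of length $j$ spreads over about $j^{D/2}$ entities. The margin stays bounded when this spreading offsets the growth of $M$, which requires $\Gamma\le(2-1/\Gamma)^{D/2}$. Appendix F turns this into a proof.

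## 7. Conclusion

Whether layer-wise training makes resemblance transitive is decided by the similarity walk. Recurrence keeps resemblance local at every bounded margin. Transience gives a finite threshold, beyond which long chained arguments keep a positive margin. On expanders, doubly logarithmic depth is enough to align every pair of entities.

The results are for linear networks, and the threshold is proved for regular premise graphs. The full-softmax analysis covers the period before the softmax saturates, as does Theorem 6 of Xu et al. (2026). The candidate-softmax analysis covers every loss level but requires edge-transitivity. We have not tested the predictions on language models.

## Impact Statement

This work is theoretical. It shows that high feature similarity can arise between entities with no common attribute, which matters when similarity is used as evidence of what a model has learned.

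---

# Appendix

## A. Proof Roadmap and Gradient Computations

### A.1. Proof roadmap

Appendix B expresses the quantities of Section 2 through $\mu_n$. Appendix C reduces training to the recursion (1), and Appendix D compares that recursion with the tangent. Appendix E proves the threshold by tracking how much margin is carried near $s=1$. Appendix F proves the depth bounds.

Throughout, $M_l=f_l(1)$, $A_l=1+M_l$ and $\mathbf F_l=f_l(\mathbf S)$. By (1),

$$\mathbf F_l=\mathbf F_{l-1}+\theta_l\,\mathbf S(\mathbf I+\mathbf F_{l-1}^\top\mathbf F_{l-1}).\tag{5}$$

The entries of $\mathbf F_l$ are nonnegative and nondecreasing in $l$, and $\|\mathbf F_l\|=M_l$.

### A.2. Gradient computation

Let $\mathbf X$ have the embeddings as columns, and let $\mathbf H_l=\mathbf W_l\cdots\mathbf W_1\mathbf X$ after training. While layer $l$ is trained, all later layers equal $\mathbf I$. The output at step $t$ is therefore $\mathbf H^{(t)}=\mathbf W_l^{(t)}\mathbf H_{l-1}$. With $\mathbf G^{(t)}=-\nabla_{\mathbf H}\mathcal L(\mathbf H^{(t)})$, the chain rule gives

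$$\mathbf H^{(t+1)}=\mathbf H^{(t)}+\eta_l\,\mathbf G^{(t)}\mathbf H_{l-1}^\top\mathbf H_{l-1},\qquad \mathbf H^{(0)}=\mathbf H_{l-1}.\tag{6}$$

## B. Useful lemmas and preliminaries

**Lemma 1.** On an $(r,k)$-regular graph,

$$\Lambda_j=\sqrt{k/r}\int s^{2j+1}f\,d\mu_n,\qquad 1-\rho=\frac k{k-1}\cdot\frac{\int(1-s^2)(1+cf^2)\,d\mu_n}{\int(1+cf^2)\,d\mu_n}.\tag{7}$$

Also $M\le\sqrt{r/k}\;n\Lambda_0$. If the graph is edge-transitive, then $F_{\max}\le k\Lambda_0$.

*Proof.* By definition, $\Lambda_j=(nr)^{-1}\operatorname{tr}(\mathbf Q^j\mathbf B^\top\mathbf F)$. The walk stays in place with probability $1/k$, so $\operatorname{tr}(\mathbf{QK})/\operatorname{tr}\mathbf K=1/k+(1-1/k)\rho$. These identities give (7). The bound on $M$ follows from $\mu_n(\{1\})\ge1/n$.

For the last claim, the singular value decomposition and Cauchy–Schwarz give

$$F_{ba}^2\le[(\mathbf{FF}^\top)^{1/2}]_{bb}\,[(\mathbf F^\top\mathbf F)^{1/2}]_{aa}.$$

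Both diagonals are constant by transitivity, so $F_{ba}\le\sqrt{k/r}\int f\,d\mu_n$. Since $f$ is increasing, $\int sf\,d\mu_n\ge\int s\,d\mu_n\int f\,d\mu_n$. Finally, $\int s\,d\mu_n\ge\int s^2d\mu_n=1/k$. ∎

**Lemma 2.** Under Condition 1, $\mu(\{1\})=0$.

*Proof.* Let $\boldsymbol\Pi$ be the spectral projector of $\mathbf Q$ on $[1-u,1]$. Fix an entity $a$, and put $\mathbf v=\boldsymbol\Pi\mathbf e_a$ and $t=v_a=\|\mathbf v\|^2$. At most $4/t$ coordinates of $\mathbf v$ are at least $t/2$. If $t>4/n$, connectivity gives a path of length at most $4/t$ from $a$ to a coordinate below $t/2$.

Positive entries of $\mathbf Q$ are at least $1/(rk)$. Cauchy–Schwarz along the path therefore gives

$$ut\ge\mathbf v^\top(\mathbf I-\mathbf Q)\mathbf v\ge\frac1{rk}\cdot\frac{(t/2)^2}{4/t}.$$

Thus $\Pi_{aa}\le\max\{4/n,\,4\sqrt{rku}\}$. Average over $a$, let $n\to\infty$, and then let $u\to0$. ∎

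**Lemma 3.** On a connected regular graph, write $\mathbf K=\kappa\mathbf{11}^\top+\mathbf K'$ with $\kappa=(1+cM^2)/n$, and let $\kappa'=\max_aK'_{aa}$. If $\kappa'\le\kappa$, then every similarity is at least $1-2\kappa'/\kappa$.

*Proof.* The matrix $\mathbf K'$ is the part of $\mathbf K$ orthogonal to the top eigenvector of $\mathbf Q$. It is positive semidefinite, so $|K'_{aa'}|\le\kappa'$. Hence $\mathrm{Sim}(a,a')\ge(\kappa-\kappa')/(\kappa+\kappa')$. ∎

## C. Proof of Theorem 1

### C.1. Full softmax

Pad $\mathbf B$, $\mathbf S$ and $\mathbf F_l$ with zero rows to height $d$. Then $\mathbf G^{(t)}=(\mathbf B-\mathbf P^{(t)}\mathbf D)/|E|$, where $\mathbf P^{(t)}$ contains the softmax vectors and $\mathbf D$ is the diagonal matrix of entity degrees. Put

$$\xi=\sqrt{nm\,e^{F_{\max}+4}/(\delta d)}\le\varepsilon/(8A_L^8).$$

The first $m$ rows of $\mathbf X$ have expected squared Frobenius norm $nm/d$. By Markov's inequality, their operator norm is at most $\xi$ with probability at least $1-\delta$. We work on this event.

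Compare $\mathbf H^{(t)}$ with $\mathbf X+\mathbf F_{l-1}+(t/T_l)(\mathbf F_l-\mathbf F_{l-1})$. Let $\Delta_l$ be the largest operator-norm error up to the end of stage $l$. We argue by induction over the steps, assuming that all earlier errors are at most 1.

Under this assumption, all logits lie in $[-2,F_{\max}+2]$. Each softmax vector then has squared Euclidean norm at most $e^{F_{\max}+4}/d$. The squared degrees sum to $\|\mathbf B^\top\mathbf 1_m\|^2\le m\|\mathbf B\|^2$, so

$$\|\mathbf P^{(t)}\mathbf D\|\le\xi\|\mathbf B\|.$$

We also have $\|\mathbf H_{l-1}\|\le2A_{l-1}$ and

$$\|\mathbf H_{l-1}^\top\mathbf H_{l-1}-\mathbf I-\mathbf F_{l-1}^\top\mathbf F_{l-1}\|\le3A_{l-1}\Delta_{l-1}+2\xi A_{l-1}.\tag{8}$$

Comparing (6) with (5) and summing over the steps of the stage gives

$$\Delta_l\le\Delta_{l-1}+\theta_l\bigl(3A_{l-1}\Delta_{l-1}+6\xi A_{l-1}^2\bigr).$$

Since $A_l/A_{l-1}\ge1+\theta_lA_{l-1}/2$, we obtain

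$$\Delta_l+2\xi A_L\le(1+3\theta_lA_{l-1})(\Delta_{l-1}+2\xi A_L)\le(A_l/A_{l-1})^6(\Delta_{l-1}+2\xi A_L).$$

The product telescopes, so $\Delta_l\le2\xi A_L^7\le\varepsilon/4$. The same bound holds at intermediate steps, which closes the induction. The logit error is at most $\Delta_L+\xi\le\varepsilon$. By (8), the Gram error is at most $8\xi A_L^8\le\varepsilon$.

Finally, each output vector $\mathbf h$ has Euclidean norm at most $2A_L$, which does not depend on $d$. Hence $\sum_ie^{h_i}=d+\mathcal O(\sqrt d)$, and the formula for the loss follows.

### C.2. Candidate softmax

Let $\mathbf C=\mathbf I_N-\mathbf{11}^\top/N$. We show by induction that, during stage $l$,

$$\mathbf H^{(t)}=\mathbf X+\mathbf F^{(t)}\otimes\mathbf C,\qquad\mathbf F^{(t)}=\mathbf F_{l-1}+\vartheta_t\,\mathbf S(\mathbf I+\mathbf F_{l-1}^\top\mathbf F_{l-1}),$$

where $\vartheta_0=0$ and the tensor product occupies the label coordinates.

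The matrix $\mathbf F^{(t)}$ is invariant under automorphisms, so it takes one value $\Lambda^{(t)}\ge0$ on all edges. The residual of each premise in copy $i$ is therefore $g_t\mathbf C\mathbf e_i$, where

$$g_t=N/(N-1+e^{\Lambda^{(t)}})\in(0,1].$$

Thus $\mathbf G^{(t)}=g_t\,\mathbf B\otimes\mathbf C/(N|E|)$. We also have $\mathbf H_{l-1}^\top\mathbf H_{l-1}=\mathbf I+\mathbf F_{l-1}^\top\mathbf F_{l-1}\otimes\mathbf C$ and $\mathbf C^2=\mathbf C$. Equation (6) now preserves the claimed form, with

$$\vartheta_{t+1}=\vartheta_t+\eta_lg_t\|\mathbf B\|/(N|E|).$$

Set $\theta_l=\vartheta_{T_l}$. The diagonal entries of $\mathbf C$ equal $c$ and exceed its other entries by 1. This gives (2) and the formula for the loss.

In either setting, one step per layer, of a suitable size, realizes any prescribed budgets. ∎

## D. Proof of Proposition 1

**Part 1.** By concavity of the arctangent on $[0,\infty)$, we have $\arctan f_l(s)\le\arctan f_{l-1}(s)+\theta_ls$. Sum over $l$.

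**Part 2.** Rescaling the argument of $f$ is equivalent to rescaling all budgets. It therefore suffices to prove $f_l(s)\ge\tan(\varphi_ls)$ for $0<s<1$, where $\varphi_l=\arctan M_l$.

The ratio $\cos u/\cos(su)$ decreases on $[0,\pi/2)$, because $s\tan(su)\le\tan u$. Hence

$$\begin{aligned}\tan(\varphi_ls)-\tan(\varphi_{l-1}s)&=s\int_{\varphi_{l-1}}^{\varphi_l}\sec^2(su)\,du\\&\le s\,\frac{\sec^2(\varphi_{l-1}s)}{\sec^2\varphi_{l-1}}\int_{\varphi_{l-1}}^{\varphi_l}\sec^2u\,du\\&=\theta_l\,s\,\bigl(1+\tan^2(\varphi_{l-1}s)\bigr).\end{aligned}$$

The map $z\mapsto z+\theta_ls(1+z^2)$ increases on $[0,\infty)$, so the claim follows by induction.

**The limit.** Part 1 gives $\varphi\le\Theta$. For the reverse bound, fix $A\ge2$ and divide the layers into three groups.

- *Layers with $M_{l-1}<A$.* Here $M_l-M_{l-1}=o(1)$ uniformly, so
$$\varphi_l-\varphi_{l-1}\ge\theta_l\frac{1+M_{l-1}^2}{1+M_l^2}=(1-o(1))\theta_l.$$
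Their budgets sum to at most $\varphi+o(1)$.
- *Layers with $M_{l-1}\ge A$ and $\theta_l\le M_{l-1}^{-1/2}$.* Put $z=\theta_lM_{l-1}$, so that $M_l\ge(1+z)M_{l-1}$. Since $1-(1+z)^{-1/2}\ge\min\{z,1\}/4$, we get $M_{l-1}^{-1/2}-M_l^{-1/2}\ge\theta_l/4$. Their budgets sum to at most $4A^{-1/2}$.
- *All other layers.* Here $M_l\ge M_{l-1}^{3/2}$ and $M_{l-1}\ge2$. There are $\mathcal O(\log\log(3+M))$ such layers, so their budgets sum to $o(1)$.

Letting $A\to\infty$ proves $\Theta-\varphi\to0$. ∎

## E. Proofs for the threshold

Define $\Phi_n$ like $\Phi$, with $\mu_n$ in place of $\mu$. Then $\Phi_n(\phi)\to\Phi(\phi)$ for each $\phi<\pi/2$. By Proposition 1 and (7), every schedule satisfies

$$\Lambda_0\ge\Phi_n(\varphi).\tag{9}$$

### E.1. Proof of Theorem 2

Choose $\phi<\pi/2$ with $\Phi(\phi)>\Lambda$. For large $n$, inequality (9) forces $\varphi<\phi$. Fix $s\in(1,\pi/(2\phi))$ and expand $1+cf(s)^2=\sum_i\beta_is^{2i}$, where $\beta_i\ge0$. Proposition 1 bounds this sum by $\sec^2(\phi s)$.

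We have $\mathbf K=\sum_i\beta_i\mathbf Q^i$. Each $\mathbf Q^i$ is stochastic and vanishes beyond distance $i$. Since all diagonal entries of $\mathbf K$ are at least 1,

$$\sum_{a':\,\mathrm{dist}(a,a')\ge j}\mathrm{Sim}(a,a')\le\sum_{i\ge j}\beta_i\le s^{-2j}\sec^2(\phi s).\qquad∎$$

### E.2. Proof of Theorem 3

Lemma 1 gives $M=\mathcal O(n)$, so $\Theta-\varphi\to0$ by Proposition 1. Pass to a subsequence on which $\varphi\to\phi\in[0,\pi/2]$.

If $\phi<\pi/2$, the two tangent bounds give $f\to\tan(\phi s)$ uniformly on $[0,1]$. Then $\Lambda=\Phi(\phi)<\Lambda_*$. If $\phi=\pi/2$, then (9) gives $\Lambda\ge\Lambda_*$. Thus $\Lambda$ determines $\phi$, and the whole sequence converges.

**The case $\Lambda<\Lambda_*$.** By (7), $\Lambda_j\to\sqrt{k/r}\int s^{2j+1}\tan(\phi s)\,d\mu$. This tends to zero as $j\to\infty$, by Lemma 2.

**The case $\Lambda\ge\Lambda_*$.** Now $\Theta\to\pi/2$, and $f\to\tan(\pi s/2)$ locally uniformly on $[0,1)$. Consider the measures

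$$d\nu_n=\sqrt{k/r}\;sf(s)\,d\mu_n,\qquad d\nu=\sqrt{k/r}\;s\tan(\pi s/2)\,d\mu.$$

Their masses are $\Lambda_0\to\Lambda$ and $\Lambda_*$. Also, $\nu_n\to\nu$ against continuous functions with compact support in $[0,1)$. The remaining mass can only accumulate at $s=1$, so

$$\nu_n\to\nu+(\Lambda-\Lambda_*)\delta_1\quad\text{weakly on }[0,1].\tag{10}$$

Integrating $s^{2j}$ and letting $j\to\infty$ proves (4).

**Feature similarity for $\Lambda>\Lambda_*$.** Let $I=[1-u,1]$. By Cauchy–Schwarz,

$$\int f^2d\mu_n\ge\Bigl(\int_If\,d\mu_n\Bigr)^2\Big/\mu_n(I).$$

By (10), the numerator has lower limit at least $(r/k)(\Lambda-\Lambda_*)^2$. The denominator has upper limit at most $\mu(I)$, which tends to zero with $u$. Hence $\int f^2d\mu_n\to\infty$.

Since $f$ stays bounded on $[0,1-u]$, there is a constant $C_u$ such that

$$\int(1-s^2)(1+cf^2)\,d\mu_n\le C_u+2u\int(1+cf^2)\,d\mu_n.\tag{11}$$

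Substituting into (7), and letting $n\to\infty$ and then $u\to0$, gives $\rho\to1$.

On expanders, $f$ stays bounded on $[0,s_0]$, so $\kappa'=\mathcal O(1)$ in Lemma 3. By (10), $\sqrt{k/r}\,M/n\to\Lambda-\Lambda_*$, so $\kappa\asymp n$. Lemma 3 gives the last claim. ∎

### E.3. Proof of Proposition 2

The formula follows from (7) and the uniform convergence shown above. As $\Lambda\uparrow\Lambda_*$, we have $\phi\uparrow\pi/2$. On $[0,1)$,

$$1+c\tan^2(\pi s/2)\asymp(1-s^2)^{-2}=\sum_{j\ge0}(j+1)s^{2j}.$$

By monotone convergence, the denominator in the formula stays bounded exactly when $\sum_jjp_j<\infty$. In that case $1-\rho(\Lambda)$ has a positive limit, because the numerator is at least $\int(1-s^2)\,d\mu=1-1/k$. Otherwise the denominator diverges, and the splitting in (11) gives $\rho(\Lambda)\to1$. ∎

## F. Proof of Theorem 4

### F.1. Expanders

**Lower bound.** The polynomial $f_L$ has degree $2^L-1$, so $\mathbf K$ is a polynomial of degree $2^L-1$ in $\mathbf Q$. Similarities vanish beyond that distance. The diameter is at least $\log n/\log(rk)$, so $L\ge\log_2\log n-\mathcal O(1)$.

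**Upper bound.** The measure $\mu$ is supported in $[0,s_0]$, so $\Phi$ extends continuously past $\pi/2$. Choose $\delta\in(0,1)$ with $(\pi/2+\delta)s_0<\pi/2$ and $\Phi(\pi/2+\delta)<\Lambda$.

By Proposition 1, there is a schedule, independent of $n$, with total budget below $\pi/2$ and top mode at least $8/\delta$. Restart the layer index at its end, and continue with budgets $\theta_l=\delta2^{-l}$. The numbers $y_l=\delta2^{-l-2}M_l$ satisfy $y_0\ge2$ and $y_{l+1}\ge y_l^2$. Thus $M_l$ exceeds $n^{3/4}$ within $\log_2\log n+\mathcal O(1)$ layers. Stop at the first such layer and reduce its budget so that $M=n^{3/4}$.

Since $\Theta\le\pi/2+\delta$, Proposition 1 and (7) give $\Lambda_0\le\Phi(\pi/2+\delta)+o(1)<\Lambda$. We also have $\kappa'=\mathcal O(1)$ and $\kappa\asymp\sqrt n$. By Lemma 3, all similarities tend to 1.

### F.2. Grids: lower bound

Let $h(u)=\log(2-e^{-u})$ for $u\ge0$. This function is increasing, bounded and strictly concave, with $h(0)=0$ and $h'(0)=1$. Since $D>2$, the equation $h(u)=2u/D$ has exactly one positive root. That root is $\log\Gamma_D$.

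Take a schedule with $\Lambda_0\le\Lambda$ and all similarities at least $\varepsilon$. Put $z_l=1+f_l'(1)/M_l$.

**Step 1: alignment requires long walks.** A row of $\mathbf K/(1+cM^2)$ is the law of the similarity walk at an independent random time $J$, where

$$\mathbb EJ=\frac{cMf'(1)}{1+cM^2}\le z_L.$$

The mean squared Euclidean displacement on the torus is at most $\mathbb EJ$.

The diagonal of $\mathbf K$ is constant, so it contains the largest entry of each row. Hence $K_{aa}\ge(1+cM^2)/n$, and the similarity assumption gives every site probability at least $\varepsilon/n$. It follows that

$$z_L\ge c_1R^2.\tag{12}$$

**Step 2: long walks require growth of $M$.** Let $\Gamma=M_{l+1}/M_l$, so that $\theta_{l+1}M_l\le\Gamma-1$. Differentiating (1) at $s=1$ gives

$$f'_{l+1}(1)+M_{l+1}\le(2\Gamma-1)\bigl(f'_l(1)+M_l\bigr).$$

Hence $z_{l+1}\le(2-1/\Gamma)z_l$. Since $z_1=2$, we have $z_L\le2^L$, and (12) forces $L\to\infty$.

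While $M_l\le1$, part 2 of Proposition 1 gives $f_l'(1)\le(1+M_l^2)\arctan M_l\le2M_l$, so $z_l\le3$. Therefore $M>1$ for large $n$, and $z_l\le6$ at the first layer with $M_l>1$. The later values of $\log(M_{l+1}/M_l)$ sum to at most $\log M$. By Jensen's inequality,

$$\log z_L\le\log6+L\,h\bigl((\log M)/L\bigr).\tag{13}$$

**Step 3: the margin limits growth of $M$.** Write $f=\sum_j\alpha_js^{2j-1}$. The weights $\alpha_j/M$ form a probability distribution with mean $z_L/2$. Return probabilities on the torus are at least those on $\mathbb Z^D$. By (7) and Jensen's inequality,

$$\Lambda\ge c_1\sum_j\alpha_jj^{-D/2}\ge c_1Mz_L^{-D/2}.\tag{14}$$

**Conclusion.** Put $y=(\log z_L)/L\le\log2$. Combining (13), (14) and $h'\le1$ gives $y\le h(Dy/2)+C/L$. Hence $\limsup y\le(2/D)\log\Gamma_D$. With (12) and $n=R^D$, this yields

$$L\ge(1-o(1))\log n/\log\Gamma_D.$$

### F.3. Grids: upper bound

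Fix $\Gamma\in(1,\Gamma_D)$, and put $\lambda=2-1/\Gamma$ and $q=\log\Gamma/\log\lambda$. The properties of $h$ give $1<q<D/2$. Write $u=1-s$.

The eigenvalues of $\mathbf Q$ are $D^{-1}\sum_i\cos^2(\pi x_i/R)$, indexed by integer vectors $\mathbf x\in(-R/2,R/2]^D$. Thus $u\ge2\|\mathbf x\|^2/(DR^2)$. Summing over $\mathbf x\ne0$ gives

$$\sup_n\int_{s<1}u^{-t}\,d\mu_n<\infty\qquad\text{for every }0\le t<D/2.\tag{15}$$

**Step 1: warm-up.** For $\phi<\pi/2$ and $s\in[0,1]$,

$$\frac{\tan\phi-\tan(\phi s)}{1+\tan(\phi s)}\ge\frac{\sin(\phi u)}{\sqrt2\cos\phi}\ge\frac{u\tan\phi}{\sqrt2}.$$

Equal-budget schedules of total budget $\phi$ converge to $\tan(\phi s)$ on $[0,1]$, by Proposition 1. Their coefficients are nonnegative, so part 1 bounds them uniformly on a complex disc of radius greater than 1. By Vitali's theorem, the convergence holds in $C^1[0,1]$.

Take $\phi$ close to $\pi/2$, fix a sufficiently fine schedule independent of $n$, and restart the layer index at its end. Define

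$$w_l(s)=1+f_l(s),\qquad v_l(s)=A_l/w_l(s)-1.$$

We can make $A_0$ as large as we wish while ensuring that

$$v_0(s)\ge A_0u/2\quad\text{on }[0,1].\tag{16}$$

The margin after the warm-up is at most $\Phi_n(\phi)\le\Lambda_*+o(1)$.

**Step 2: geometric growth.** Choose each later budget so that $A_{l+1}=\Gamma A_l$. Let $\chi(z)=(1+z^2)/(1+z)^2\in[1/2,1]$. We claim that $s\chi(f_l(s))\le\chi(M_l)$ on $[0,1]$, provided $M_l\ge2$.

This is immediate for $s\le1/2$. For $s\ge1/2$, Proposition 1 gives $f_l(s)\ge\tan(\pi/6)>1/M_l$. The claim then follows because $\chi\le\chi(M_l)$ on $[1/M_l,M_l]$.

Using the claim in (1), we obtain

$$w_{l+1}=w_l+(\Gamma-1)A_l\,s\,\frac{1+f_l^2}{1+M_l^2}\le w_l\Bigl(1+\frac{\Gamma-1}{1+v_l}\Bigr).$$

Since $\Gamma\ge\lambda$, it follows that

$$v_{l+1}\ge\frac{(2\Gamma-1)v_l+\Gamma v_l^2}{\Gamma+v_l}\ge\lambda v_l.$$

Therefore, for $s<1$ and every $l$,

$$\frac{w_l}{w_0}\le\prod_{i\ge0}\Bigl(1+\frac{\Gamma-1}{1+\lambda^iv_0}\Bigr).$$

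If $v_0\ge1$, the product is at most $1+C/v_0$. If $v_0<1$, its first $\lceil\log_\lambda(1/v_0)\rceil$ factors are each at most $\Gamma$, and the rest have a bounded product. The product is then at most $Cv_0^{-q}$. Using $w_0=A_0/(1+v_0)$ and (16), we conclude that

$$w_l-w_0\le CA_0\bigl(v_0^{-5/4}+v_0^{-q}\bigr)\le C\bigl(A_0^{-1/4}u^{-5/4}+A_0^{1-q}u^{-q}\bigr),\tag{17}$$

where $C$ depends only on $\Gamma$.

**Step 3: margin and similarity.** Stop at the first layer with $A_l\ge n/\log n$. The total depth is at most $\log n/\log\Gamma+\mathcal O(1)$.

The mode $s=1$ contributes $\mathcal O(1/\log n)$ to the margin. Both exponents $5/4$ and $q$ are below $D/2$. By (15) and (17), the other modes add at most $C(A_0^{-1/4}+A_0^{1-q})$ after the warm-up. Choose $A_0$ so that this is less than $(\Lambda-\Lambda_*)/2$. Then $\Lambda_0\le\Lambda$ for large $n$.

Let $t=\max\{q,5/4\}<D/2$. Every mode other than $s=1$ has $u\ge2/(DR^2)$, so (17) gives $w_l\le CR^{2t}$ on those modes. By transitivity, (15) and (17),

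$$\kappa'\le\int_{s<1}w_l^2\,d\mu_n\le CR^{2t}=Cn^{2t/D}.$$

On the other hand, $\kappa\asymp n/\log^2n$. Thus $\kappa'/\kappa\to0$, and Lemma 3 shows that all similarities tend to 1. Letting $\Gamma\uparrow\Gamma_D$ completes the proof. ∎
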